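# Wilks' Two-Sided Tolerance Interval Is Inadmissible for Mean Length in Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

New nonparametric tolerance intervals are usually judged by whether they are shorter than Wilks' interval at the same confidence. We ask whether such an advantage can hold for all populations at once. Consider a two-sided Wilks interval with fixed content, limiting confidence in $(1/2,1)$, and a positive fraction of the sample excluded in each tail. For all sufficiently large sample sizes, we construct a randomized interval that has higher confidence for every continuous population and strictly smaller mean length whenever the Wilks mean length is finite. For populations with a finite mean, it is asymptotically no longer than any population interval with more than the required content. Two lower bounds limit this phenomenon at every sample size. For content above $1/2$, an interval that keeps Wilks' confidence and is never longer must equal Wilks' interval almost everywhere. Among upper limits not below the sample minimum, the one-sided Wilks limit cannot be uniformly improved even on average.

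## 1 Introduction

A tolerance interval must contain a proportion $P$ of a population with a stated confidence. The interval of Wilks (1941), formed from two order statistics of fixed ranks, has the same confidence for every continuous population, and it remains the benchmark for nonparametric methods. Pourmohamad, Richardson and Sansó (2026) propose intervals based on a calibrated Gibbs posterior. They establish asymptotic validity under regularity conditions, and their simulations show shorter average lengths than Wilks' method, with nearly nominal coverage, for one-sided and content-defined two-sided intervals. This raises the question of how far the comparison can be pushed. Can any procedure retain Wilks' finite-sample guarantee and be shorter for *every* population?

Earlier improvements do not settle this. Interpolation (Young and Mathew, 2014) addresses the gap between the attained and nominal confidence. The shortest intervals of Di Bucchianico, Einmahl and Mushkudiani (2001) are justified asymptotically. Scan calibration (Frey, 2010; De Leon, Prado and Sansó, 2026) protects a data-driven choice of position by retaining additional observations, which costs length when there is little to gain by moving. Sequentially chosen blocks (Tukey, 1947; Fraser, 1951) preserve the confidence exactly, but come with no uniform comparison of lengths. The closest decision-theoretic work we know is Blumenthal (1974). He proves that the best invariant interval in a known location family is admissible under the criterion used here, namely expected length at a given confidence.

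In this paper we show that, in the nonparametric model, the two-sided Wilks interval is inadmissible in large samples. The result assumes fixed content, limiting confidence in $(1/2,1)$, and a positive fraction excluded in each tail. It requires no smoothness or shape condition, and the sample size from which it holds does not depend on the population. We know of no earlier procedure with this property. We compare at Wilks' *attained* confidence, so nothing is gained from the discreteness of the ranks. Our interval is randomized, but it always retains nearly as many observations as Wilks' interval. Its advantage therefore does not come from occasionally reporting an empty set, the device examined by Min et al. (2026).

We also show that the phenomenon has strict limits. For $P>1/2$, no improvement is possible sample by sample. For one-sided upper limits that are not below the sample minimum, no uniform improvement is possible on average.

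Section 2 gives these two lower bounds. Section 3 introduces four modifications of Wilks' interval, and Section 4 combines them and states the main theorem. Section 5 gives examples and Section 6 discusses the scope of the results. All proofs are in the Supplementary Material at the end of the paper.

## 2 Tolerance Intervals and Uniform Improvement

Let $Y_1,\dots,Y_n$ be i.i.d. from a continuous distribution $F$, with order statistics $Y_{(1)}<\dots<Y_{(n)}$. Write $|I|$ for the length of an interval and $F(I)$ for its content. Procedures may be randomized, and two-sided procedures return nonempty closed bounded intervals.

### 2.1 One-Sided Tolerance Intervals

An upper tolerance limit is a confidence bound for a single quantile. The next result is a short consequence of the classical optimality argument for the sign test (Lehmann and Romano, 2005, Chapter 3). We include it for contrast with the two-sided case.

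**Proposition 1 (No one-sided improvement in mean).** *Let $P\in(0,1)$ and $1\le s\le n$. Suppose that $U\ge Y_{(1)}$ and that, for every continuous $F$ with bounded support,*

$$\Pr{}_F\{F(U)\ge P\}\ge \Pr{}_F\{F(Y_{(s)})\ge P\},\qquad E_FU\le E_FY_{(s)}.$$

*Then $U=Y_{(s)}$ almost surely under every such $F$.*

*Proof.* See Section S1.

### 2.2 Two-Sided Tolerance Intervals

For $1\le r<s\le n$ and $d=s-r$, Wilks' interval and its confidence are

$$W=[Y_{(r)},Y_{(s)}],\qquad \gamma_n=\Pr{}_F\{F(W)\ge P\}=\Pr\{\mathrm{Bin}(n,P)\le d-1\}.$$

It is tempting to replace $W$ whenever a shorter interval contains many more observations. No rule of this kind keeps the confidence, however strong the evidence it demands.

**Theorem 1 (No two-sided improvement sample by sample).** *Let $P\in(1/2,1)$ and $1\le r<s\le n$. Suppose that $|I|\le|W|$ always, and that $\Pr_F\{F(I)\ge P\}\ge\gamma_n$ for every $F$ with a density. Then $I=W$ almost surely under every such $F$.*

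*Proof.* See Section S2.

An improvement must therefore lengthen the interval on some samples and recover the cost on others.

## 3 Modifications of Wilks' Interval

From now on, $P\in(0,1)$ is fixed and the ranks satisfy

$$\frac rn\to\tau\in(0,1-P),\qquad \frac{d-nP}{\sqrt{nP(1-P)}}\to z\in(0,\infty).\tag{1}$$

Thus $\gamma_n\to\Phi(z)$. The usual equal-tailed interval at any nominal confidence in $(1/2,1)$ satisfies (1). Put

$$\lambda=\log^2n,\qquad K=\lfloor n^{1/5}\rfloor,\qquad M=\lfloor n^{7/15}\rfloor,\qquad \Delta(t)=\lambda^2\Big(\sqrt t+\frac{t^2}{\sqrt n}\Big).$$

A *move* is a rule that replaces $W$ by an interval $\langle i,j\rangle=[Y_{(i)},Y_{(j)}]$. A move returns $W$ unless stated otherwise. Its *gain* is its confidence at $F$ minus $\gamma_n$.

### 3.1 The Contrast Move

Define

$$X_l=\frac{Y_{(l+K)}-Y_{(l)}}{Y_{(l+K)}-Y_{(l-K)}},\qquad \zeta=2X_s-\Big(1+\frac{\lambda K^2}{n}\Big)(X_{s-K}+X_{s+K}),$$

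$$\chi_k=\mathbb 1\{Y_{(k+1)}-Y_{(k)}\le Y_{(k+2M)}-Y_{(k+M)}\}.$$

Let $\zeta_+$ and $\zeta_-$ be the positive and negative parts of $\zeta$. The contrast move returns

- $\langle r-1,s\rangle$ with probability $\chi_{r-1}\zeta_+/4$;
- $\langle r+1,s\rangle$ with probability $(1+\lambda/M)\zeta_-/4$;
- $\langle r+M,s\rangle$ with probability $n^{-3}\zeta_-/4$.

The move uses spacings near the upper endpoint to adjust the lower endpoint. A one-rank adjustment affects coverage only when $F(W)$ is close to $P$, which is about $z$ standard deviations below its mean. On such samples, spacings inside $W$ are slightly compressed relative to those outside, and $\zeta$ has a small positive mean. Over all samples, however, a log-convexity inequality makes its mean nonpositive for every $F$. Length is thus added where it changes the outcome and recovered elsewhere.

### 3.2 The Exchange Moves

We can show that the contrast move has positive gain only when the quantile function is locally close to linear. The exchange moves supply a gain for all other populations.

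Take integers $1\le m<m'\le9M$ with $m'-m\ge\Delta(m')$. The *outer blocks* are $\langle r-m',r\rangle$ and $\langle s,s+m'\rangle$. The *inner blocks* are $\langle r,r+m\rangle$ and $\langle s-m,s\rangle$. An exchange move is specified by $(m,m')$, one outer block and one inner block. It is *triggered* if the outer block is no longer than the inner block, and then acts as follows.

- If the blocks are on opposite sides, it adds the outer block to $W$ and removes the inner block.
- If they are on the same side, it performs one of these two operations, chosen by a fair coin.

For large $n$ there are at most $n$ exchange moves. None increases the conditional mean length given the sample.

### 3.3 The Trimming and Shortest-Window Moves

The *trimming move* returns $\langle r+1,s\rangle$. The *shortest-window move* finds the shortest interval $\langle i,i+d'\rangle$, where $d'=d+\lceil2\lambda\sqrt n\rceil$, and returns it if it is shorter than $W$. This is the familiar construction of Di Bucchianico et al. (2001) and Frey (2010), with a conservative count. These two moves spend the confidence earned by the first two.

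## 4 Calibration of the Mixing Probabilities

Let $C_0$ be the constant in Lemma 1 of the supplement, which depends only on $P$ and $\tau$. Define $I_n$ by choosing one move, independently of the data:

1. With probability $n^{-1}$, apply a uniformly chosen exchange move.
2. With probability $n^{-C_0-4}$, apply the contrast move.
3. With probability $n^{-C_0-6}$, apply the trimming move.
4. Otherwise, apply the shortest-window move.

The procedure is equivariant under changes of location and scale. For large $n$, it always contains at least $d-\sqrt n$ observations and has length at most $2|W|$.

**Theorem 2 (Two-sided inadmissibility for mean length).** *Assume (1). There is an $n_0$, not depending on $F$, such that the following hold for every continuous $F$.*

*(i) For every $n\ge n_0$,*

$$\Pr{}_F\{F(I_n)\ge P\}\ge\gamma_n+n^{-C_0-6}.$$

*(ii) For every $n\ge n_0$ such that $E_F|W|<\infty$,*

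$$E_F|I_n|\le E_F|W|-n^{-C_0-6}E_F\{Y_{(r+1)}-Y_{(r)}\}<E_F|W|.$$

*(iii) If $F$ has a finite mean, then*

$$\limsup_{n\to\infty}E_F|I_n|\le\ell_P(F):=\inf\{b-a:F(b)-F(a)>P\}.$$

*Proof.* See Section S3.

Part (iii) is a standard property of shortest windows. The new point is that it can be had with no loss of confidence or mean length at any population.

## 5 Examples

The table compares $I_n$ with the equal-tailed Wilks interval at $P=0.90$. The entries are computed from the population quantiles.

| Population | Limit of the Wilks mean length | Bound $\ell_P(F)$ for $I_n$ |
|---|---|---|
| $\mathcal N(0,1)$ | 3.290 | 3.290 |
| Exponential(1) | 2.944 | 2.303 |
| Pareto(1,2) | 3.446 | 2.162 |

The limiting saving guaranteed by (iii) is about 22% for the exponential population and 37% for the Pareto population. For the normal population, Wilks' interval is already in the best position, and only the small saving in (ii) is guaranteed.

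## 6 Discussion

The one-sided and two-sided comparisons of Pourmohamad et al. (2026) have different prospects. By Proposition 1, their one-sided advantage cannot extend to all populations for a limit that keeps Wilks' confidence and is not below the sample minimum. By Theorem 2, a two-sided advantage in mean length can hold for all populations under (1), although we do not claim this for the Gibbs interval itself. By Theorem 1, for $P>1/2$ it cannot hold on every sample.

Theorem 2 is a result about what is possible. The threshold $n_0$ given by our proof is very large, and the exponents are not optimized. The theorem does not cover the sample range, which is the Wilks interval in their two-sided simulations; Theorem 1 does. We leave open the mean-length admissibility of the range, the existence of a nonrandomized symmetric improvement, and the corresponding question for their quantile-defined coverage.

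# Supplementary Material

Notation introduced in each section is local to that section.

## S1 One-Sided Limits

**Proof of Proposition 1.** Let $H$ be continuous with bounded support in $[a,\infty)$. Fix $\varepsilon\in(0,1-P)$, and for $h>0$ set $F=(1-\varepsilon)\mathrm{Unif}[a-h,a]+\varepsilon H$. Let

$$N_t=\#\{i:Y_i\le t\},\qquad D_t=\mathbb 1\{U>t\}-\mathbb 1\{Y_{(s)}>t\}.$$

Then $D_t\ge0$ if $N_t\ge s$, and $D_t\le0$ otherwise.

Take $t\ge a$ with $v=F(t)<1$. Reweight $F$ on the two sides of $t$ so that $(-\infty,t]$ has mass $P'<P$. Under this law, validity gives $\Pr(U>t)\ge\Pr\{\mathrm{Bin}(n,P)\le s-1\}$. Letting $P'\uparrow P$ shows that $D_t$ has nonnegative mean when $P'=P$.

The likelihood ratio of that law to $F$ is proportional to $R^{-N_t}$, where

$$R=\frac{v(1-P)}{P(1-v)}\ge R_0:=\frac{(1-\varepsilon)(1-P)}{P\varepsilon}>1.$$

Hence

$$E_FD_t\ge E_F\{(1-R^{s-1/2-N_t})D_t\}\ge(1-R_0^{-1/2})E_F|D_t|.$$

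The outer inequality also holds when $v=1$, since then $D_t\ge0$. For $t<a-h$ we have $D_t=0$. Integrating over $t$ gives

$$0\ge E_F(U-Y_{(s)})\ge-h+(1-R_0^{-1/2})\,\varepsilon^nE_H|U-Y_{(s)}|.$$

Let $h\downarrow0$. $\square$

## S2 Two-Sided Intervals That Are Never Longer

**Proof of Theorem 1.** Write $I=[L,U]$. Let $B$ be the set of samples at which $I\ne W$ with positive conditional probability. Suppose that $B$ has positive Lebesgue measure. We construct a population at which $I$ loses confidence.

*Step 1: a longest pair at which the procedures differ.* Choose $y^0\in B$ with positive and distinct pairwise distances between its coordinates, such that every neighborhood of $y^0$ meets $B$ in positive measure. Let $S$ be the set of its coordinates and $S^h$ the open $h$-neighborhood of $S$. For $a<b$ in $S$, put

$$B(a,b,h)=\{y\in B:\ y_i\in S^h\text{ for all }i,\ |y_{(r)}-a|<h,\ |y_{(s)}-b|<h\}.$$

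Call $(a,b)$ *active* if this set has positive measure for every $h>0$. The pair $(y^0_{(r)},y^0_{(s)})$ is active. Fix the active pair with the largest $b-a$.

Choose $h$ so small that $B(a^*,b^*,5h)$ is null for every longer pair $(a^*,b^*)$. Require also that all positive distances in $S$, and all differences between distinct distances, exceed $100h$.

If $I\ne W$ and $|I|\le|W|$, then $L>y_{(r)}$ or $U<y_{(s)}$. By reflection, we may assume that there are $\varrho\in(0,h)$ and a set $B'\subset B(a,b,h)$ of positive measure on which

$$\Pr(L\ge y_{(r)}+\varrho\mid y)\ge\varrho.$$

By Fubini's theorem and Lebesgue differentiation, there are $a',b'$ within $h$ of $a,b$, and $c_0>0$, such that

$$B'_\delta=\{y\in B':y_{(r)}\in[a'-\delta,a'],\ y_{(s)}\in[b',b'+\delta]\}$$

has measure at least $c_0\delta^2$ for all small $\delta$. Put $D=b'-a'$ and require $2\delta<\varrho$.

*Step 2: a population with matching endpoint regions.* Fix $\xi>0$ with $n\xi<\frac12\min(1-P,2P-1)$. Put mass $\xi$ uniformly on the $h$-neighborhood of each point of $S\setminus\{a,b\}$. Let $u$ be the total of these masses, and $u'$ the part lying outside $[a,b]$.

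For small $\varepsilon>0$, let $\mu$ be a measure of mass $1-P-u'+\varepsilon$, half uniform on $[a'-2h,a'+2h]$ and half uniform on $[a'-\delta,a'+\delta]$. Add $\mu$ and its translate by $D$. Spread the remaining mass, which is positive, equally and uniformly on $[a'+2h,a'+3h]$ and $[b'-3h,b'-2h]$.

This defines a law $F$ supported within $4h$ of $S$. Its density on $S^h$ is bounded below independently of $\varepsilon$ and $\delta$. The clusters near $a$ and $b$ each have mass $(1-u)/2>1-P$. We need two properties.

**(A)** If $x'-x\le D+2\delta$ and $F[x,x']\ge P$, then $\mu[x,x'-D]\ge\varepsilon$. In particular, content at least $P$ requires length greater than $D$.

Indeed, such an interval meets both clusters, so it is too short to reach the outside mass $u'$. It misses mass at least

$$u'+\mu(-\infty,x)+\mu(x'-D,\infty)\ge1-P+\varepsilon-\mu[x,x'-D].$$

**(B)** An interval of length at least $D$, with one endpoint in each cluster, has content at least $P-\varepsilon$.

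Indeed, it contains $[x,x+D]$ for some $x\in[a'-2h,a'+2h]$, and that interval has content exactly $P-\varepsilon$.

*Step 3: loss of confidence.* Let $\mathcal S=\{F(W)\ge P-\varepsilon\}$. We claim that $\{F(I)\ge P\}\subset\mathcal S$ almost surely. This is clear when $I=W$. If $I\ne W$ and $F(I)\ge P$, then $|W|\ge|I|>D$ by (A). So the endpoints of $W$ lie within $4h$ of $(a,b)$ or of a longer pair. The second case has probability zero by Step 1, and (B) handles the first.

Now consider a sample in $B'_\delta$ with $L\ge y_{(r)}+\varrho$. It belongs to $\mathcal S$ by (B). The set $[L,U-D]$ has length at most $2\delta$ and misses $[a'-\delta,a'+\delta]$, so its $\mu$-mass is at most $\delta/(4h)$. If $\delta<4h\varepsilon$, then (A) gives $F(I)<P$.

The density of $F$ is at least a constant times $1/\delta$ at both endpoints of such a sample. This event therefore has probability at least some $c>0$ that does not depend on $\varepsilon$ or $\delta$. Consequently

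$$\Pr{}_F\{F(I)\ge P\}\le\Pr\{\mathrm{Bin}(n,P-\varepsilon)\le d-1\}-c.$$

For small $\varepsilon$ the right side is below $\gamma_n$, a contradiction. $\square$

## S3 Uniform Improvement in Mean Length

Throughout, $n$ is large, and all constants and $O(\cdot)$ and $o(\cdot)$ terms are uniform in $F$. Put

$$p=nP,\qquad w=\sqrt{n\log n},\qquad V_i=nF(Y_{(i)}),\qquad V_0=0,\qquad q(x)=F^{-1}(x/n).$$

The $V_i$ are uniform order statistics on $(0,n)$, the function $q$ is strictly increasing, and $Y_{(i)}=q(V_i)$ almost surely. The interval $\langle i,j\rangle$ has content at least $P$ exactly when $V_j-V_i\ge p$.

### S3.1 Uniform Order Statistics

Define

$$G=\{|V_j-V_i-(j-i)|\le\lambda\sqrt{j-i}\ \text{ for all }0\le i<j\le n\},\qquad G'=G\cap\{\max_i|V_i-i|\le2w\}.$$

**Lemma 1.** *We have $\Pr(G^c)=O(n^{-A})$ for every $A$, and $\Pr(G'^c)=O(n^{-8})$. For some $C_0=C_0(P,\tau)>0$, the density of $(V_r,V_s)$ is at least $n^{-C_0}$ on $[r-6w,r+6w]\times[s-6w,s+6w]$.*

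*Proof.* The difference $V_j-V_i$ has the law of $V_{j-i}$, and $\Pr(V_k\le x)=\Pr\{\mathrm{Bin}(n,x/n)\ge k\}$. By Bernstein's inequality, each constraint in $G$ fails with probability at most $2e^{-c\lambda}$. The second bound follows from $\Pr(\sup|F_n-F|>t)\le2e^{-2nt^2}$ (Massart, 1990), where $F_n$ is the empirical distribution function.

The density at $(x,x')$ is $(n-1)/n$ times the multinomial probability of the counts $(r-1,d-1,n-s)$ under cell probabilities $(x,x'-x,n-x')/n$. These probabilities are bounded away from zero and are within $O(w/n)$ of the relative counts. Stirling's formula gives the lower bound $cn^{-1}\exp(-Cw^2/n)$. $\square$

The next lemma extends the moment representation behind Pearson's (1902) formula for expected spacings to any nonnegative function of a block.

**Lemma 2.** *Let $\xi_1<\dots<\xi_N$ be uniform order statistics on an interval. Let $e_k=E\psi(\xi_k,\dots,\xi_{k+j})<\infty$ for $k_0\le k\le k_1$, where $\psi\ge0$. Suppose that $k_0-1\ge cn$ and $N-k_1-j\ge cn$. If the integer $k$ equals $(1-t)k_0+tk_1$ with $0<t<1$, then*

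$$e_k\le\exp\{C(k-k_0)(k_1-k)/n\}\,e_{k_0}^{1-t}e_{k_1}^{t},$$

*where $C$ depends only on $c$.*

*Proof.* Rescale to $(0,1)$ and put $A_k=(k-1)!\,(N-k-j)!$. Then

$$A_ke_k=N!\int_{x_0<\dots<x_j}\psi(x)\,x_0^{k-1}(1-x_j)^{N-k-j}\,dx.$$

By Hölder's inequality, this is log-convex in $k$. The second differences of $\log A_k$ are $O(1/n)$, which gives the stated factor. $\square$

### S3.2 Length of the Contrast Move

**Lemma 3.** *If $E_F|W|<\infty$, the contrast move does not increase the mean length.*

*Proof.* Put $Z_k=\chi_k(Y_{(k+1)}-Y_{(k)})$. For $r-M\le k\le r$ we have $Z_k\le|W|$, so all expectations below are finite.

First condition on $V_1,\dots,V_{r+2M}$, which determine $Z_{r-1}$. The remaining points are uniform order statistics on $(V_{r+2M},n)$. Apply Lemma 2 to $X_{s-K},X_s,X_{s+K}$, followed by the arithmetic–geometric mean inequality. Since $e^{CK^2/n}\le1+\lambda K^2/n$, the conditional mean of $\zeta$ is nonpositive. Hence

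$$E(\zeta_+Z_{r-1})\le E(\zeta_-Z_{r-1}).\tag{2}$$

Next condition on $\mathcal R=\sigma(V_j:j\ge s-2K)$, which determines $\zeta$, and write $e_k=E(Z_k\mid\mathcal R)$. Lemma 2 and the weighted arithmetic–geometric mean inequality give

$$e_{r-1}\le e^{CM/n}n^{3/M}\,e_r^{1-1/M}(n^{-3}e_{r-M})^{1/M}\le(1+\lambda/M)e_r+n^{-3}e_{r-M}.$$

We have $Z_r\le Y_{(r+1)}-Y_{(r)}$, and the definition of $\chi$ gives $Z_{r-M}\le Y_{(r+M)}-Y_{(r)}$. Multiply by $\zeta_-$, take expectations and use (2):

$$E(\zeta_+Z_{r-1})\le E\Big[\zeta_-\Big\{(1+\lambda/M)(Y_{(r+1)}-Y_{(r)})+n^{-3}(Y_{(r+M)}-Y_{(r)})\Big\}\Big].$$

The left side is four times the mean length added, and the right side is four times the mean length removed. $\square$

### S3.3 Gain of the Exchange Moves

Let $\mathcal N=\{p-2\le V_s-V_r<p\}$ be the event that Wilks' interval narrowly fails.

**Lemma 4.** *An exchange move with trigger event $\mathcal T$ has gain at least $\Pr(\mathcal T\cap\mathcal N)-2\Pr(G^c)$.*

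*Proof.* Suppose that the blocks are on opposite sides. On $G\cap\mathcal T$, the move increases $n$ times the content by at least $m'-m-2\lambda\sqrt{m'}\ge2$. The claim follows.

Suppose that both blocks are on the right. Condition on $(V_j:j\ge s-m)$, which determines $\mathcal T$. Restrict to the event that the constraints of $G$ involving only these variables and $V_0$ hold. This event contains $G$. The conditional density of $V_r$ is

$$f(x)\propto x^{r-1}(V_{s-m}-x)^{d-m-1}.$$

The interval $[V_{s-m}-p,V_{s+m'}-p]$ has length $O(m')$ and lies within $O(\lambda\sqrt n)$ of $r$. On it, $(\log f)'=O(\lambda/\sqrt n)$. Therefore $f=f_0\{1+O(\lambda m'/\sqrt n)\}$ there, with $f_0=f(V_s-p)$. On $\mathcal T$, the conditional gain is

$$\frac12\int_{V_s-p}^{V_{s+m'}-p}f-\frac12\int_{V_{s-m}-p}^{V_s-p}f=\frac{f_0}2\Big\{m'-m+O\Big(\lambda\sqrt{m'}+\frac{\lambda m'^2}{\sqrt n}\Big)\Big\}\ge3f_0,$$

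because $m'-m\ge\Delta(m')$. The conditional probability of $\mathcal N$ is at most $3f_0$. Taking expectations proves the claim.

For two blocks on the left, condition on $(V_j:j\le r+m)$ and apply the reflected argument to the density of $V_s$. $\square$

Define the increments

$$\nu_L[x,x']=q(x')-q(x),\qquad \nu_R[x,x']=q(x'+p)-q(x+p).$$

For $T\in\{5K,3M\}$, put $D=D_T=4\Delta(3T)$, so that $D_T=o(T)$. Call $F$ *regular* at sample size $n$ if, for both values of $T$, all $|x-r|\le5w$ and all $0<\ell\le2T$,

$$\begin{aligned}
\text{(a)}\quad&\nu_R[x-\ell,x]\le\nu_R[x,x+\ell+D],\\
\text{(b)}\quad&\nu_L[x,x+\ell]\le\nu_L[x-\ell-D,x],\\
\text{(c)}\quad&\nu_R[x-\ell,x]\le\nu_L[x-\ell-D,x+2],\\
\text{(d)}\quad&\nu_L[x,x+\ell]\le\nu_R[x-2,x+\ell+D].
\end{aligned}$$

**Lemma 5.** *If $F$ is not regular, a uniformly chosen exchange move has gain at least $n^{-C_0-2}$.*

*Proof.* Take $T,x,\ell$ at which an inequality fails. Set $m=\lceil\ell+D/3\rceil$ and $m'=\lfloor\ell+2D/3\rfloor$. This pair is allowed, since $m'\le3T\le9M$ and $m'-m\ge D/3-2\ge\Delta(3T)$. Also $\lambda\sqrt{3T}+2\le D/3$.

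If (a) or (c) fails, consider the unit square

$$V_s-p\in[x,x+1),\qquad V_r\in[x+1,x+2].$$

If (b) or (d) fails, consider instead

$$V_r\in(x-1,x],\qquad V_s-p\in[x-2,x-1].$$

Each square is contained in $\mathcal N$ and has probability at least $n^{-C_0}$. On its intersection with $G$, the relevant inner block is at least as long as the left side of the failed inequality. The relevant outer block is at most as long as the right side. The corresponding move is therefore triggered.

By Lemma 4, this move has gain at least $n^{-C_0}-3\Pr(G^c)$, and every other exchange move has gain at least $-2\Pr(G^c)$. Average over at most $n$ moves. $\square$

The inequalities (a)–(d) force approximate linearity. The last step of the proof is a standard stability argument of the kind introduced by Hyers (1941).

**Lemma 6.** *Let $F$ be regular, $T\in\{5K,3M\}$ and $H=[x_0,x_0+T]$ with $|x_0-r|\le4w$. For $\nu\in\{\nu_L,\nu_R\}$ and every interval $J\subset H$,*

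$$\left|\frac{\nu(J)}{\nu(H)}-\frac{|J|}{T}\right|\le C\sqrt{D_T/T}.$$

*The bound is $O(\lambda n^{-1/20})$ for $T=5K$, and $o(1)$ for $T=3M$.*

*Proof.* Let $x\in H$ and $\ell\le T$. Applying (c), (b) and (d) in turn gives

$$\nu_R[x,x+\ell]\le\nu_L[x-D,x+\ell+2]\le\nu_L[x-\ell-3D-2,x-D]\le\nu_R[x-\ell-3D-4,x].$$

Likewise, (d), (a) and (c) give $\nu_L[x-\ell,x]\le\nu_L[x,x+\ell+3D+4]$. Together with (a) and (b), these show that adjacent intervals $J,J'\subset H$, in either order, satisfy

$$|J'|\ge|J|+4D\quad\Longrightarrow\quad\nu(J)\le\nu(J').\tag{3}$$

Start from any subinterval of length $4D$, and lay consecutive intervals of lengths $8D,12D,\dots$ toward the farther end of $H$. At least $c\sqrt{T/D}$ of them fit, and their increments are nondecreasing by (3). Hence every subinterval of length at most $4D$ has increment at most $\varepsilon:=C\sqrt{D/T}\,\nu(H)$.

Given adjacent subintervals of equal length $\ell$, remove a piece of length $\min(\ell,4D)$ from the far end of either one and apply (3). Their increments differ by at most $\varepsilon$.

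Now let $h(t)=\nu[x_0,x_0+t]-t\nu(H)/T$, so that $h(0)=h(T)=0$. We have $|2h(t)-h(2t)|\le\varepsilon$ for $t\le T/2$, and $|2h(t)-h(2t-T)|\le\varepsilon$ for $t\ge T/2$. Thus $2\sup|h|\le\sup|h|+\varepsilon$, and the lemma follows. $\square$

### S3.4 Gain of the Contrast Move

**Lemma 7.** *Uniformly over regular $F$, the gain of the contrast move is*

$$\frac{z\phi(z)+o(1)}{8nP(1-P)},$$

*where $\phi$ is the standard normal density.*

*Proof.* Let $N=\#\{i\ge1:V_i\le V_s-p\}$. The interval $\langle i,s\rangle$ has content at least $P$ exactly when $N\ge i$. Put

$$\beta=\Pr(N=r-1)=\Pr\{\mathrm{Bin}(n,P)=d\}=\frac{\phi(z)+o(1)}{\sqrt{nP(1-P)}}.$$

The gain $\Gamma$ satisfies

$$4\Gamma=E(\chi_{r-1}\zeta_+;N=r-1)-(1+\lambda/M)E(\zeta_-;N=r)+O(n^{-3}).$$

*Step 1: reduction to the mean of $\zeta$.* Lemma 6 with $T=3M$ gives $\chi_{r-1}=1$ on $G'$.

Let $G''\supset G'$ be the $\mathcal R$-measurable event that $|V_s-s|\le2w$ and that the four differences $V_{s+(j+1)K}-V_{s+jK}$, $-2\le j\le1$, are within $\lambda\sqrt K$ of $K$. On $G''$, Lemma 6 with $T=5K$ shows that each of $X_{s-K},X_s,X_{s+K}$ equals $1/2+O(\lambda n^{-1/20})$. So $\zeta=O(\lambda n^{-1/20})$ there.

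On the same event, $N$ is conditionally binomial given $\mathcal R$, and

$$\frac{\Pr(N=r\mid\mathcal R)}{\Pr(N=r-1\mid\mathcal R)}=\frac{d-2K}{r}\cdot\frac{V_s-p}{p-(V_s-V_{s-2K})}=1+O(w/n).$$

Since $\lambda n^{-1/20}(\lambda/M+w/n)=O(\lambda^2n^{-31/60})$, we obtain

$$4\Gamma=E(\zeta;N=r-1)+o(\beta n^{-1/2}).\tag{4}$$

*Step 2: comparison of the three ranks.* For $l\in\{s-K,s,s+K\}$, let $\rho_l(x,a,b)$ be the joint density of $(V_{l-K},\,V_l-V_{l-K},\,V_{l+K}-V_l)$ on the event $N=r-1$. It has total mass $\beta$. In these coordinates, all three $X_l$ are the same function,

$$X(x,a,b)=\frac{q(x+a+b)-q(x+a)}{q(x+a+b)-q(x)}\in[0,1].$$

Let $w'=K\lceil3w/K\rceil$, and put

$$\Omega_0=\{|a-K|\le\lambda\sqrt K,\ |b-K|\le\lambda\sqrt K\},\qquad\Omega=\{|x-s|\le w'\}\times\Omega_0.$$

Each $\rho_l$ gives mass $O(n^{-8})$ to $\Omega^c$. On $\Omega$,

$$\rho_l=\frac{n!}{n^n}\,\frac{t_l^{r-1}}{(r-1)!}\,\frac{(x-t_l)^{l-K-r}}{(l-K-r)!}\,\frac{(ab)^{K-1}}{\{(K-1)!\}^2}\,\frac{(n-x-a-b)^{n-l-K}}{(n-l-K)!},$$

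where $t_l$ is the value of $V_s-p$:

$$t_{s+K}=x-p,\qquad t_s=x+a-p,\qquad t_{s-K}=x+a+b-p.$$

Define

$$\theta(x)=\frac dp-\frac r{x-p},\qquad\psi(x)=\log\frac{p(n-s)}{d(n-x)}.$$

Both are $O(w/n)$ on $\Omega$. Expanding the logarithms gives

$$\log\frac{\rho_{s+K}}{\rho_s}=a\theta+K\psi+O(K^2/n),\qquad\log\frac{\rho_s}{\rho_{s-K}}=b\theta+K\psi+O(K^2/n).$$

The terms $K\psi$ cancel in the second difference. Since $(Kw/n)^2\le\lambda K^2/n$,

$$2\rho_s-(1+\lambda K^2/n)(\rho_{s-K}+\rho_{s+K})=\rho_{s+K}\{(b-a)\theta(x)+O(\lambda K^2/n)\}.$$

Let $\omega$ be the conditional density of $V_s$ given $N=r-1$. It is proportional to $(x-p)^{r-1}(n-x)^{n-s}$ on $(p,n)$. Given $V_s=x$, the higher points are uniform order statistics on $(x,n)$, independent of $N$. Hence, on $\Omega$,

$$\rho_{s+K}=\beta\,\omega(x)\,\frac{(ab)^{K-1}e^{-a-b}}{\{(K-1)!\}^2}\,\{1+O(Kw/n)\}.$$

Because $\lambda K^2/n=o(n^{-1/2})$, it follows that

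$$E(\zeta;N=r-1)=\beta\Big\{\int_{|x-s|\le w'}\theta(x)g(x)\omega(x)\,dx+o(n^{-1/2})\Big\}.\tag{5}$$

Here $g(x)=E\{(b-a)X(x,a,b);\Omega_0\}$, with $a,b$ independent Gamma$(K,1)$ variables.

*Step 3: local averages of $g$.* Exchanging $a$ and $b$ gives

$$g(x)=\frac12E\left[\frac{(b-a)\{q(x+b)-q(x+a)\}}{q(x+a+b)-q(x)};\ \Omega_0\right].$$

The integrand is nonnegative. Fix $[x_0,x_0+K]\subset[s-w',s+w']$ and put $\sigma=\{q(x_0+5K)-q(x_0)\}/5$. By Lemma 6, the denominator is $2\sigma\{1+o(1)\}$, uniformly for $x\in[x_0,x_0+K]$ and $(a,b)\in\Omega_0$. The same lemma gives

$$\int_{x_0}^{x_0+K}\{q(x+b)-q(x+a)\}\,dx=\int_a^b\{q(x_0+K+t)-q(x_0+t)\}\,dt=(b-a)\,\sigma\{1+o(1)\}.$$

Since $E\{(b-a)^2;\Omega_0\}=2K\{1+o(1)\}$, we conclude that

$$\frac1K\int_{x_0}^{x_0+K}g(x)\,dx=\frac12+o(1).\tag{6}$$

This averaging removes the dependence on the fine structure of $F$.

*Step 4: integration.* Partition $[s-w',s+w']$ into intervals of length $K$. On each, $\omega$ varies by a factor $1+O(Kw/n)$ and $\theta$ varies by $O(K/n)$. Using $g\ge0$ and (6), with all integrals over $[s-w',s+w']$,

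$$\int\theta g\omega=\frac12\int\theta\omega+o\Big(\int|\theta|\omega\Big)+O(K/n).$$

On this range,

$$\theta(x)=\frac{d-p}p+\frac{x-p-r}r+O\Big(\frac{\log n}n\Big),$$

and $\omega$ has mass $O(n^{-7})$ outside it. Under $\omega$, the variable $(x-p)/(n-p)$ has the Beta$(r,n-s+1)$ law. Thus $x-p$ has mean $r(n-p)/(n-d+1)$ and variance $O(n)$. It follows that $\int|\theta|\omega=O(n^{-1/2})$ and

$$\int\theta\omega=\frac{d-p}{p}+\frac{d-p-1}{n-d+1}+O\Big(\frac{\log n}n\Big)=\frac{z+o(1)}{\sqrt{nP(1-P)}}.$$

Substitution in (5) and (4) proves the lemma. $\square$

### S3.5 The Combined Procedure

**Proof of Theorem 2.** On $G$, every window used by the shortest-window move satisfies

$$V_{i+d'}-V_i\ge d+\lambda\sqrt n\ge V_s-V_r.$$

That move therefore has gain at least $-\Pr(G^c)$. Every move has gain at least $-1$.

If $F$ is not regular, Lemma 5 shows that the gain of $I_n$ is at least

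$$n^{-C_0-3}-n^{-C_0-4}-n^{-C_0-6}-\Pr(G^c).$$

If $F$ is regular, Lemmas 4 and 7 show that, for some $c>0$, the gain is at least

$$cn^{-C_0-5}-n^{-C_0-6}-2\Pr(G^c).$$

By Lemma 1, both bounds exceed $n^{-C_0-6}$ for all $n\ge n_0$, with $n_0$ independent of $F$. This proves (i).

The exchange and shortest-window moves do not increase the mean length, by construction. The contrast move does not increase it, by Lemma 3. The trimming move reduces it by $E_F\{Y_{(r+1)}-Y_{(r)}\}>0$. This proves (ii).

For (iii), fix $[a,b]$ with $F(b)-F(a)>P$. Since $d'/n\to P$, this interval contains at least $d'+1$ observations with probability tending to one. On that event, the output of the shortest-window move has length at most $b-a$. That move is chosen with probability tending to one.

Finally, $|Y_{(k)}|\le\sum_i|Y_i|/\min(k,n-k+1)$, so (1) gives

$$|I_n|\le2|W|\le\frac Cn\sum_{i=1}^n|Y_i|.$$

The right side is uniformly integrable when $F$ has a finite mean. Hence $\limsup_nE_F|I_n|\le b-a$, and taking the infimum over $[a,b]$ proves (iii). $\square$
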